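# Global convergence of the affine scaling algorithm for general convex objective functions: the critical step-size is of order $1/\sqrt m$

Claude

*Autonomous unpublished manuscript*

We study the affine scaling algorithm which, at each iteration, minimizes a convex function exactly over the Dikin ellipsoid of radius (step-size) $\mu$ in a polyhedron given by $m$ inequalities. The initial level set is assumed to be bounded, and no nondegeneracy condition is imposed. We prove that if $\mu<1/\sqrt m$, then for every closed convex function the objective values converge to the optimal value, at an asymptotically linear rate. This order cannot be improved: for each $\mu\in(0,1)$ there is a strongly convex, nondifferentiable problem with four variables and $O(1/\mu^2)$ constraints on which the iterates converge to a nonoptimal vertex. If the objective is the sum of a differentiable convex function and a finite convex piecewise linear-quadratic function, then every $\mu<1$ gives convergence to the optimal value.

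## 0. Introduction

The affine scaling algorithm of Dikin [3] repeatedly minimizes the objective function over an ellipsoid inscribed in the feasible region. The ellipsoids become thin near the boundary, so the iterates may be trapped there before they reach an optimal solution. The basic question about the algorithm is which step-sizes exclude this. For degenerate linear programming problems, Tseng and Luo [18] obtained convergence with a very small step-size depending on the data. Tsuchiya [19] introduced the local Karmarkar potential function and showed that $1/8$ suffices, and Tsuchiya and Muramatsu [21] treated long steps.

The algorithm was extended to convex quadratic programming in [5, 23, 24]. Sun [16] proved its convergence without nondegeneracy conditions, again for a step-size depending on the data. Tsuchiya [20], whose paper is our starting point, obtained the step-size $1/8$ for strictly convex quadratic functions under dual nondegeneracy. His method was to show that the iteration is asymptotically that of a linear programming problem. Monteiro and Tsuchiya [9] later removed both strict convexity and dual nondegeneracy.

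Less is known beyond quadratic functions. The published results known to us concern smooth functions, which are replaced at each iteration by a linear or quadratic model. Gonzaga and Carlos [6] and Monteiro and Wang [10] assume primal nondegeneracy. Sun [17] assumes a similarity condition on the Hessians and needs a step-size $O(\epsilon)$ for an $\epsilon$-optimal limit. Qian, Liao and Sun [12] replace the prescribed radius by an Armijo-type rule. Failure is known for long steps very close to the boundary [8] and for semidefinite constraints [11].

In this paper we keep the exact minimization used in [20] and ask whether some step-size works for *every* convex function on a polyhedron with $m$ constraints. Assuming a bounded level set, we obtain the following answers.

(a) Every step-size below $1/\sqrt m$ works. The function need not be differentiable, Lipschitz continuous or even finite everywhere.

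(b) There is an absolute constant $C$ such that every step-size in $[C/\sqrt m,1)$ fails on some strongly convex problem with at most $m$ constraints. In particular, neither $1/8$ nor any other constant works for all convex functions. Primal nondegeneracy does not help.

(c) Every step-size below $1$ works for a differentiable convex function, and also for its sum with a finite convex piecewise linear-quadratic function, such as an $\ell_1$ norm.

Thus the critical step-size for convex programming is of order $1/\sqrt m$, and the dependence on $m$ is caused by nondifferentiability.

For (a) we use a potential function in which the geometric mean of the slack variables is replaced by a weighted harmonic mean. For (c) we rescale the iterates and pass to a limit, to which the local Karmarkar potential function applies with no error term. For (b) we steer the iterates back and forth along a cone over a polygon, where the second-order error of the iteration draws them into the vertex.

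Several ingredients have predecessors. The linear decrease in lemma 3.1 follows the pattern of [16, 18]; see [7] for the case of Euclidean balls. The weighted sum of reciprocal slacks occurs in the Lyapunov function of De Marchi, Malitsky and Taylor [2] for mirror descent with a logarithmic barrier. That iteration is linear in the gradient of the barrier, so the error exploited in (b) is absent from it. Lemma 2.4 is related to the analysis of unit steps by Dikin and Roos [4]. Convex functions are built around prescribed orbits, for other purposes, by Bolte and Pauwels [1].

## 1. Problem and the main results

Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a closed convex function. Our problem $\langle\mathbf D\rangle$ is

$$
\begin{aligned}
&\text{minimize } F(x),\quad\text{subject to } x\in\mathscr P,\\
&\mathscr P=\{x\in\mathbb R^n\mid \xi(x)\equiv A^{\mathrm T}x-b\ge0\},\qquad A\in\mathbb R^{n\times m},\ b\in\mathbb R^m .
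\end{aligned}\tag{1.1}
$$

Further convex constraints may be included in $F$ through the value $+\infty$. The problem and the starting point $x^{(0)}$ are subject to one standing assumption.

**(A1)** $\operatorname{Rank}(A)=n$, $\xi(x^{(0)})>0$, $F(x^{(0)})<\infty$, and $\{x\in\mathscr P\mid F(x)\le F(x^{(0)})\}$ is bounded.

The optimal value $F^*$ is then finite and attained.

Following [20], we write $[v]$ for the diagonal matrix with diagonal $v$, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. The iterate $x^{(\nu+1)}$ is an optimal solution of

$$
\text{minimize } F(x),\quad\text{subject to }\ \|[\xi(x^{(\nu)})]^{-1}(\xi(x)-\xi(x^{(\nu)}))\|\le\mu^{(\nu)},\tag{1.2}
$$

where $0<\mu_{\min}\le\mu^{(\nu)}\le\mu_{\max}<1$. The ellipsoid in (1.2) is compact and all slack variables are positive on it, so the iteration is well defined. We stop if $x^{(\nu+1)}$ minimizes $F$ over $\mathbb R^n$.

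We say that the algorithm *solves* $\langle\mathbf D\rangle$ if either (I) it stops in this way, or (II) it generates an infinite sequence such that $F(x^{(\nu)})\to F^*$, the distance from $x^{(\nu)}$ to the optimal set tends to zero, and

$$
\limsup_{\nu\to\infty}\frac{F(x^{(\nu+1)})-F^*}{F(x^{(\nu)})-F^*}\le1-\frac{\mu_{\min}}{\sqrt m}.\tag{1.3}
$$

If the optimal solution is unique, (II) implies that the iterates converge to it.

**THEOREM 1.1**

Under (A1), the algorithm solves $\langle\mathbf D\rangle$ whenever $\mu_{\max}<1/\sqrt m$.

**THEOREM 1.2**

There is an absolute constant $C$ with the following property. For every $\mu\in(0,1)$ there are a problem $\langle\mathbf D\rangle$ and a starting point satisfying (A1), with $n=4$, $m\le(C/\mu)^2$ and $F$ finite and strongly convex, such that the iterates with $\mu^{(\nu)}\equiv\mu$ converge to a nonoptimal vertex. The same holds with $n=m$ and $\mathscr P$ the nonnegative orthant.

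Let $\mu^*(m)$ be the largest number in $(0,1]$ such that every smaller constant step-size solves all problems that satisfy (A1) and have at most $m$ constraints. The two theorems give

$$
\frac1{\sqrt m}\le\mu^*(m)\le\frac C{\sqrt m}.\tag{1.4}
$$

A function on $\mathbb R^n$ is called piecewise linear-quadratic if $\mathbb R^n$ is a union of finitely many polyhedra, on each of which the function is a polynomial of degree at most two. The third theorem uses the following assumption.

**(A2)** $F=F_1+F_2$, where $F_1$ is closed, convex and differentiable at every point of $\mathscr P$, and $F_2:\mathbb R^n\to\mathbb R$ is convex and piecewise linear-quadratic.

**THEOREM 1.3**

Under (A1) and (A2), the algorithm solves $\langle\mathbf D\rangle$ whenever $\mu_{\max}<1$.

In sections 2–4 we assume (A1) and suppose that the sequence is infinite.

## 2. Preliminaries

When one iteration is considered, we write $x,\xi,\mu$ for $x^{(\nu)},\xi(x^{(\nu)}),\mu^{(\nu)}$, and mark quantities at $x^{(\nu+1)}$ with $+$. We put

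$$
G(x)=A[\xi]^{-2}A^{\mathrm T},\qquad d=[\xi]^{-1}(\xi^+-\xi),
$$

so that $\xi_i^+=(1+d_i)\xi_i$. Standard facts on subgradients are taken from [13, sections 23–25].

**PROPOSITION 2.1**

We have $\|d\|=\mu$, and there are $g\in\partial F(x^+)$ and $\lambda>0$ such that

$$
G(x)(x^+-x)=A[\xi]^{-1}d=-\lambda g.\tag{2.1}
$$

For every $z$ with $F(z)<\infty$,

$$
\lambda\{F(x^+)-F(z)\}\le d^{\mathrm T}([\xi]^{-1}\xi(z)-\mathbf 1)-\mu^2.\tag{2.2}
$$

In particular,

$$
\lambda\{F(x)-F(x^+)\}\ge\mu^2.\tag{2.3}
$$

*Proof*

Since $F$ is finite at the center of the ellipsoid, the sum rule for subdifferentials applies to (1.2). It gives $g\in\partial F(x^+)$ such that $-g$ is normal to the ellipsoid at $x^+$. The algorithm does not stop, so $g\ne0$. Hence $x^+$ is on the boundary of the ellipsoid and (2.1) holds. The left hand side of (2.2) is at most

$$
\lambda g^{\mathrm T}(x^+-z)=-d^{\mathrm T}(\mathbf 1+d-[\xi]^{-1}\xi(z)),
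$$

which is the right hand side. Taking $z=x$ gives (2.3). □

Note that, with our indexing, $g^{(\nu)}\in\partial F(x^{(\nu+1)})$. The *dual estimate* is

$$
s=-\lambda^{-1}[\xi]^{-1}d=[\xi]^{-2}A^{\mathrm T}G(x)^{-1}g,\qquad As=g.\tag{2.4}
$$

We use the following known bound, which goes back to Dikin.

**LEMMA 2.2** (see [15, 22])

If $\operatorname{Rank}(A)=n$, the matrices $WA^{\mathrm T}(AWA^{\mathrm T})^{-1}$ form a bounded set as $W$ ranges over the positive definite diagonal matrices. □

The next two lemmas are needed only for theorem 1.3. Under (A2), $F$ is finite in a neighborhood of $\mathscr P$. Hence $F$ is continuous on $\mathscr P$, and $\partial F$ is bounded on compact subsets of $\mathscr P$. Also, $\nabla F_1$ is continuous on $\mathscr P$.

**LEMMA 2.3**

Assume (A2). Let $x_\tau\to\bar x$ in $\mathscr P$, $g_\tau\in\partial F(x_\tau)$, $g_\tau\to\bar g$, and $g'\in\partial F(\bar x)$. Then $(\bar g-g')^{\mathrm T}(x_\tau-\bar x)\ge0$ for all sufficiently large $\tau$.

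*Proof*

Put $v_\tau=g_\tau-\nabla F_1(x_\tau)$, $\bar v=\bar g-\nabla F_1(\bar x)$ and $v'=g'-\nabla F_1(\bar x)$. Then $v_\tau\in\partial F_2(x_\tau)$, $v_\tau\to\bar v$ and $v'\in\partial F_2(\bar x)$.

The graph of $\partial F_2$ is a union of finitely many closed convex polyhedra [14, proposition 12.30]. For large $\tau$, any of these which contains $(x_\tau,v_\tau)$ also contains $(\bar x,\bar v)$, and hence the segment joining them. Monotonicity of $\partial F_2$ gives

$$
(\bar v+\epsilon(v_\tau-\bar v)-v')^{\mathrm T}(x_\tau-\bar x)\ge0\qquad(0<\epsilon\le1).
$$

Let $\epsilon\to0$ and use $\bar v-v'=\bar g-g'$. □

**LEMMA 2.4**

Let $a\in\mathbb R^k$, $k\ge1$, satisfy $a>0$ and $\|a\|<1$, and put $\rho=\|a\|^2/\mathbf 1^{\mathrm T}a$. Then

$$
\prod_{i=1}^k(1-a_i)>(1-\rho)^{k+1}.\tag{2.5}
$$

*Proof*

The case $k=1$ is clear. Let $k\ge2$ and let $a_1$ be the largest component. Then $\rho\le a_1<1$, and $a_i<3/4$ for $i\ge2$. Put $u_i=a_i/\rho$, so that $\sum u_i=\sum u_i^2$. With $\psi(r)=-\log(1-r)$, we have to show that $\sum\psi(a_i)<(k+1)\psi(\rho)$.

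On $(0,1)$ the function $\psi(r)/r$ increases, whereas $\sqrt{1-r}\,\psi(r)/r$ decreases from the value $1$. By logarithmic differentiation, the latter statement amounts to $\psi(r)\ge2r/(2-r)$, which is seen by comparing power series.

We claim that

$$
\frac{\psi(a_i)}{\psi(\rho)}\le u_i+(\omega u_i-1)^2+a_i^2\qquad\text{if }a_i\le\tfrac34\text{ and }\omega\ge1.\tag{2.6}
$$

If $a_i\le\rho$, the left hand side is at most $u_i$. Otherwise $u_i>1$, and the left hand side is at most

$$
u_i\sqrt{\frac{1-\rho}{1-a_i}}\le u_i\Big(1+\frac{a_i-\rho}{2(1-a_i)}\Big)\le u_i+2a_i(u_i-1)\le u_i+(u_i-1)^2+a_i^2 .
$$

This proves (2.6). If $a_1\le3/4$, we sum (2.6) with $\omega=1$. The right hand sides add up to $k+\|a\|^2<k+1$, as required.

Suppose that $a_1>3/4$. Put

$$
T=u_1(u_1-1)\ge0,\qquad U=\sum_{i\ge2}u_i^2,\qquad\omega=1+T/U.
$$

Then $\sum_{i\ge2}u_i=U+T$, and summing (2.6) over $i\ge2$ gives

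$$
\sum_{i\ge2}\frac{\psi(a_i)}{\psi(\rho)}\le k-1-\omega T+\sum_{i\ge2}a_i^2<k-a_1^2-\omega T.
$$

It remains to prove

$$
\psi(a_1)\le(1+a_1^2+\omega T)\psi(\rho).\tag{2.7}
$$

Since $U<(1-a_1^2)/\rho^2$ and $T=a_1(a_1-\rho)/\rho^2$, we have $\omega\ge(1-a_1\rho)/(1-a_1^2)\ge(1-\rho)/(1-a_1^2)$. Furthermore, $\psi(r)\ge7r^2/3$. Indeed, the difference vanishes at $0$, tends to $+\infty$ at $1$, and has its only local minimum in $(0,1)$ at $r=\frac12+\frac1{2\sqrt7}$, where it exceeds $0.05$. As $a_1/(1+a_1)>3/7$, we obtain

$$
\omega T\psi(\rho)\ge\frac{(1-\rho)(a_1-\rho)}{1-a_1}.
$$

Consequently,

$$
\psi(a_1)-2\psi(\rho)=\log\frac{(1-\rho)^2}{1-a_1}\le\frac{(1-\rho)^2}{1-a_1}-1=\frac{(1-\rho)(a_1-\rho)}{1-a_1}-\rho\le\omega T\psi(\rho)-\rho .
$$

Finally,

$$
(1-a_1^2)\psi(\rho)\le\frac{(1-a_1^2)\rho}{\sqrt{1-\rho}}\le(1+a_1)\sqrt{1-a_1}\,\rho\le\rho.
$$

The last two displays give (2.7). □

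## 3. Convergence of the sequence of objective values

By (2.3), $F(x^{(\nu)})$ decreases strictly to a limit $F^\infty\ge F^*$. We put

$$
\Delta^{(\nu)}=F(x^{(\nu)})-F^\infty>0.
$$

In this section we bound the rate at which $\Delta^{(\nu)}$ decreases, and then examine what $F^\infty>F^*$ would imply. Only lemma 3.3 uses (A2).

**LEMMA 3.1**

Under (A1), the sequence $\lambda^{(\nu)}\Delta^{(\nu+1)}$ is bounded, and

$$
\frac{\Delta^{(\nu+1)}}{\Delta^{(\nu)}}\le1-\frac{\mu^{(\nu)}}{\sqrt m}+o(1).\tag{3.1}
$$

If $F^\infty=F^*$, the algorithm solves $\langle\mathbf D\rangle$.

*Proof*

Consider a subsequence of the iterates converging to a point $\bar x$. Since $F$ is closed, $F(\bar x)\le F^\infty$. Along the subsequence, each component of $[\xi]^{-1}\xi(\bar x)-\mathbf 1$ either equals $-1$ or tends to $0$. Thus (2.2) with $z=\bar x$ gives

$$
\lambda\Delta^++\mu^2\le\mu(\sqrt m+o(1)).\tag{3.2}
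$$

By (A1) every subsequence contains a convergent one, so (3.2) holds for the whole sequence. By (2.3),

$$
\frac{\Delta^+}{\Delta}\le\frac{\lambda\Delta^+}{\lambda\Delta^++\mu^2}=1-\frac{\mu^2}{\lambda\Delta^++\mu^2},
$$

and (3.1) follows. If $F^\infty=F^*$, every accumulation point of the bounded sequence $\{x^{(\nu)}\}$ is optimal, and (3.1) gives (1.3). □

**LEMMA 3.2**

Assume (A1), and suppose that $\delta=F^\infty-F^*>0$. Let $z$ be an optimal solution, and define

$$
V(x)=\sum_{i=1}^m\frac{\xi_i(z)}{\xi_i(x)}.\tag{3.3}
$$

Then, for all sufficiently large $\nu$,

$$
V^{(\nu)}\Delta^{(\nu)}\ge\frac{\mu_{\min}\delta}2,\qquad V^{(\nu+1)}\le\frac{V^{(\nu)}}{1-(\mu^{(\nu)})^2}.\tag{3.4}
$$

*Proof*

Put $u=[\xi]^{-1}\xi(z)\ge0$, so that $V=\mathbf 1^{\mathrm T}u$. By (2.2), $d^{\mathrm T}u\ge\lambda\delta-\sqrt m$. By (2.3), $\lambda\ge\mu^2/\Delta\to\infty$. Hence, for large $\nu$,

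$$
\mu V\ge d^{\mathrm T}u\ge\frac{\lambda\delta}2\ge\frac{\mu^2\delta}{2\Delta}>0 .
$$

This proves the first inequality. The second follows from

$$
V^+=\sum_i\frac{u_i(1-d_i)}{1-d_i^2}\le\frac{V-d^{\mathrm T}u}{1-\mu^2}.\qquad\square
$$

**LEMMA 3.3**

Assume (A1) and (A2), and suppose that $F^\infty>F^*$. Then $\{s^{(\nu)}\}$ is bounded, and there is a constant $K>1$ such that, for all $\nu$, the three numbers

$$
\frac{\min_i\xi_i^{(\nu)}}{\Delta^{(\nu)}},\qquad\frac{\Delta^{(\nu+1)}}{\Delta^{(\nu)}},\qquad\lambda^{(\nu)}\Delta^{(\nu)}\tag{3.5}
$$

belong to $[1/K,K]$.

*Proof*

The subgradients $g^{(\nu)}$ are bounded. By (2.4) and lemma 2.2, so are the $s^{(\nu)}$.

The first number is bounded above by (3.4), because $V\le\|\xi(z)\|_1/\min_i\xi_i$. For a lower bound, lemma 3.1 gives

$$
\frac1{\xi_i^+}-\frac1{\xi_i}=\frac{\lambda s_i}{1+d_i}=O\Big(\frac1{\Delta^+}\Big).
$$

By (3.1), the ratios $\Delta^+/\Delta$ are bounded by a constant less than one. Summing a geometric series, we obtain $1/\xi_i^{(\nu)}=O(1/\Delta^{(\nu)})$.

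The bounds for the first number, together with $\xi_i^+\ge(1-\mu_{\max})\xi_i$, show that the second is bounded away from zero. The third is at least $\mu_{\min}^2$ by (2.3). It is bounded above because $\lambda\Delta^+$ and $\Delta/\Delta^+$ are. □

## 4. Proof of global convergence

By lemma 3.1, it suffices in both theorems to exclude $F^\infty>F^*$.

*Proof of theorem 1.1*

Suppose that $F^\infty>F^*$. By (3.1) and (3.4),

$$
\frac{V^+\Delta^+}{V\Delta}\le\frac{1-\mu/\sqrt m+o(1)}{1-\mu^2}\le1-\mu_{\min}\Big(\frac1{\sqrt m}-\mu_{\max}\Big)+o(1).
$$

Hence $V^{(\nu)}\Delta^{(\nu)}\to0$. This contradicts the first inequality of (3.4). □

*Proof of theorem 1.3*

Suppose that $\delta=F^\infty-F^*>0$, and let $z$ be an optimal solution.

Let $\Omega$ be the set of accumulation points of $\xi^{(\nu)}/\Delta^{(\nu)}$ in the compact space $[1/K,\infty]^m$. It is closed, and by lemma 3.3 each of its points has a finite component. Choose a point of $\Omega$ with the fewest finite components. Let $J$ be the set of their indices, and let $\{\nu_\tau\}$ be a subsequence leading to this point.

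Lemma 3.3 and the bounds $1-\mu_{\max}\le\xi_i^+/\xi_i\le2$ permit a diagonal argument. We may thus assume that the following limits exist as $\tau\to\infty$, for every $l\ge0$:

$$
\begin{gathered}
x^{(\nu_\tau+l)}\to\bar x^l,\qquad s^{(\nu_\tau+l)}\to\bar s^l,\qquad-d_J^{(\nu_\tau+l)}\to a^l,\\
\frac{\xi_J^{(\nu_\tau+l)}}{\Delta^{(\nu_\tau)}}\to\bar\xi^l,\qquad\frac{\Delta^{(\nu_\tau+l)}}{\Delta^{(\nu_\tau)}}\to\bar\Delta^l,\qquad\lambda^{(\nu_\tau+l)}\Delta^{(\nu_\tau)}\to\bar\lambda^l .
\end{gathered}\tag{4.1}
$$

Here the superscript $l$ is an index. The limits in the second line are finite and positive. They satisfy

$$
a^l=\bar\lambda^l[\bar\xi^l]\bar s_J^l,\qquad\bar\xi^{l+1}=[\bar\xi^l](\mathbf 1-a^l),\qquad\|a^l\|\le\mu_{\max},\qquad\frac1K\le\bar\lambda^l\bar\Delta^l\le K.\tag{4.2}
$$

By (3.1), $\bar\Delta^l\to0$ as $l\to\infty$. We make five observations on this limiting sequence.

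**(1)** We have $\bar s_i^l=0$ for $i\notin J$. Also, there is $K'$ such that $1/K\le\bar\xi_i^l/\bar\Delta^l\le K'$ for all $l$ and all $i\in J$.

*Proof*

For $i\notin J$ and fixed $l$, we have $\xi_i^{(\nu_\tau+l)}/\Delta^{(\nu_\tau+l)}\to\infty$. Since $|s_i|\le1/(\lambda\xi_i)\le K\Delta/\xi_i$, the first statement follows.

The point with components $\bar\xi_i^l/\bar\Delta^l$ on $J$ and $\infty$ elsewhere belongs to $\Omega$. If these components were unbounded in $l$, the closed set $\Omega$ would contain a point with fewer than $|J|$ finite components.

**(2)** The vector $\bar g^l=A\bar s^l$ belongs to $\partial F(\bar x^l)$, and

$$
(\bar g^l)^{\mathrm T}(x-\bar x^{l'})=(\bar s_J^l)^{\mathrm T}\xi_J(x)\qquad\text{for all }x,\ l,\ l'.\tag{4.3}
$$

*Proof*

Since $\xi_J(\bar x^{l'})=0$, (4.3) follows from observation (1). The graph of $\partial F$ is closed, so $\bar g^l\in\partial F(\bar x^{l+1})$. By continuity, $F(\bar x^l)=F(\bar x^{l+1})=F^\infty$. By (4.3), $(\bar g^l)^{\mathrm T}(\bar x^l-\bar x^{l+1})=0$. Hence the affine minorant of $F$ with slope $\bar g^l$ which is exact at $\bar x^{l+1}$ is also exact at $\bar x^l$.

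**(3)** There is $\epsilon>0$ such that every $a^l$ has a component not exceeding $-\epsilon$.

*Proof*

Observation (2) gives $(\bar s_J^l)^{\mathrm T}\xi_J(z)\le F(z)-F^\infty=-\delta$. Thus $\bar s_i^l\le-\delta/\|\xi(z)\|_1$ for some $i\in J$. Now use (4.2) and $\bar\lambda^l\bar\xi_i^l\ge K^{-2}$.

**(4)** For $l\ge1$, put $\phi^l=(\bar s_J^{l-1})^{\mathrm T}\bar\xi^l$. Then

$$
\phi^l\ge\frac{\mathbf 1^{\mathrm T}a^l}{\bar\lambda^l},\qquad\phi^{l+1}=\frac{\mathbf 1^{\mathrm T}a^l-\|a^l\|^2}{\bar\lambda^l}.\tag{4.4}
$$

*Proof*

The equality follows from (4.2). For the inequality, apply lemma 2.3 with $x_\tau=x^{(\nu_\tau+l)}$, $g_\tau=g^{(\nu_\tau+l-1)}\to\bar g^{l-1}$ and $g'=\bar g^l$. By (4.3), it gives

$$
(\bar s_J^{l-1}-\bar s_J^l)^{\mathrm T}\xi_J^{(\nu_\tau+l)}\ge0
$$

for large $\tau$. Dividing by $\Delta^{(\nu_\tau)}$ and passing to the limit, we get $\phi^l\ge(\bar s_J^l)^{\mathrm T}\bar\xi^l=\mathbf 1^{\mathrm T}a^l/\bar\lambda^l$.

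**(5)** For $l\ge1$, we have $\phi^l\ge\epsilon^2\bar\Delta^l/K>0$.

*Proof*

By (4.4) and observation (3),

$$
\phi^l-\phi^{l+1}\ge\|a^l\|^2/\bar\lambda^l\ge\epsilon^2\bar\Delta^l/K.
$$

The $\bar s^l$ are bounded and $\bar\xi^l\to0$, so $\phi^l\to0$. A decreasing sequence with limit zero is nonnegative, and the claim follows.

We can now form the local Karmarkar potential function of the limiting sequence,

$$
f^l=|J|\log\phi^l-\sum_{i\in J}\log\bar\xi_i^l.\tag{4.5}
$$

By observations (1) and (5), it is bounded below.

Fix $l\ge1$ and write $a=a^l$. Since $\phi^{l+1}>0$, (4.4) shows that $\rho=\|a\|^2/\mathbf 1^{\mathrm T}a$ lies in $(0,1)$ and that $\phi^{l+1}/\phi^l\le1-\rho$. Let $a_+\in\mathbb R^k$ consist of the positive components of $a$. Then $1\le k\le|J|-1$, and $\rho_+=\|a_+\|^2/\mathbf 1^{\mathrm T}a_+\le\rho$. Observation (3) and lemma 2.4 give

$$
\prod_{i\in J}(1-a_i)\ge(1+\epsilon)(1-\rho_+)^{k+1}\ge(1+\epsilon)(1-\rho)^{|J|}.
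$$

Therefore $f^{l+1}\le f^l-\log(1+\epsilon)$ for every $l\ge1$. This contradicts the lower bound and proves the theorem. □

## 5. Failure of global convergence

We now prove theorem 1.2. The proof of lemma 3.2 indicates what is needed. To first order a step decreases $V$, so the growth of $V$ must come from the terms $d_i^2$. We use three variables $y$ to keep these terms large. A fourth variable $t$ decreases slowly and takes up almost all of each step. It serves as a clock, by means of which a single convex function can prescribe different gradients for $y$ at different times.

Fix $\mu\in(0,1)$. Throughout this section $\gamma\in(0,1/10]$ is a sufficiently small absolute constant. **The constants implied by $O(\cdot)$ are absolute**; in particular, they depend on neither $\gamma$ nor $\mu$. Put

$$
N=\Big\lceil\frac1{\gamma\mu}\Big\rceil,\qquad M=\Big\lceil\frac{\mu^2N^4}{\gamma^6}\Big\rceil,\qquad\eta=\frac{\gamma^3}{N^3}.\tag{5.1}
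$$

Then $1/\gamma\le\mu N\le2/\gamma$ and $\mu/\sqrt M=(1+O(\gamma))\gamma^3/N^2$.

Write $x=(y,t)=(y_0,y_1,y_2,t)$. The polyhedron $\mathscr P$ is the cone defined by

$$
\begin{aligned}
\xi_j\equiv y_0+jy_1+j^2y_2&\ge0&&(j=-N,\dots,N),\\
y_2&\ge0&&(\text{repeated }N^2\text{ times}),\\
t&\ge0&&(\text{repeated }M\text{ times}).
\end{aligned}\tag{5.2}
$$

Thus $m=O(\gamma^{-10}\mu^{-2})$, and the origin is a vertex. The repetitions will disappear when we pass to the orthant.

For an interior point $x$ and a number $\beta\in(0,1]$, define

$$
w_0=\sum_j\frac1{\xi_j},\qquad w_1=\sum_j\frac j{\xi_j},\qquad w_2=\sum_j\frac{j^2}{\xi_j}+\frac{N^2}{y_2},\qquad\pi_j=\frac1{w_0\xi_j},\tag{5.3}
$$

$$
\theta_1=\frac{w_1}{Nw_0},\qquad\theta_2=\frac{w_2}{N^2w_0}-4,\qquad\theta_3=\log\frac{\gamma\beta tw_0}{\mu N\sqrt M}.\tag{5.4}
$$

Sums over $j$ run from $-N$ to $N$, and $\sum_j\pi_j=1$. We call $(x,\beta)$ *admissible* if $t\le\eta\beta$ and $|\theta_i|\le1/2$ for $i=1,2,3$.

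**LEMMA 5.1**

Let $(x,\beta)$ be admissible, and define $p$ and $\omega$ by $\xi_j=y_2\{(j-p)^2+\omega\}$. Then

$$
2\le\frac1{y_2w_0}\le5,\qquad|p|\le\frac{2N}3,\qquad1\le\omega=O(1),\qquad\|y\|=O\Big(\frac{N^2}{w_0}\Big).\tag{5.5}
$$

*Proof*

The first statement follows from $\theta_2+4=\sum_j\pi_j(j/N)^2+1/(y_2w_0)$.

Let $j^*$ minimize $\xi_j$. The second differences of $\xi_j$ equal $2y_2$, so $\xi_j\ge y_2q(q-1)$ when $|j-j^*|=q$. For $q\ge2$ this gives $\pi_j\le5/\{q(q-1)\}$. Hence

$$
|N\theta_1-j^*|\le\sum_j\pi_j|j-j^*|=O(\log N).
$$

As $N\ge1/\gamma$ is large, $|j^*|\le2N/3-1$. In particular $j^*$ is not an endpoint, so $|p-j^*|\le1/2$. This proves the second statement.

Next, $y_2w_0=\sum_j\{(j-p)^2+\omega\}^{-1}$ lies in $[1/5,1/2]$. The term $j=j^*$ shows that $\omega\ge7/4$. Comparison with an integral shows that the sum is $O(\omega^{-1/2})$, so $\omega=O(1)$. The last statement follows from $y=y_2(p^2+\omega,-2p,1)$. □

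**LEMMA 5.2**

Let $(x,\beta)$ be admissible. For $v=(v_0,v_1,v_2)$, put

$$
d_j=\frac{v_0+jv_1+j^2v_2}{\xi_j},\qquad d_*=\frac{v_2}{y_2},\qquad D=\Big(\sum_jd_j^2+N^2d_*^2\Big)^{1/2}.
$$

Then

$$
\frac{|v_0|}N+|v_1|+N|v_2|=O\Big(\frac D{w_0}\Big),\tag{5.6}
$$

$$
\Big(\sum_j\pi_j(j-p)d_j\Big)^2=O\Big(\sum_j\pi_jd_j^2\Big).\tag{5.7}
$$

*Proof*

Write

$$
v_0+jv_1+j^2v_2=y_2\{\alpha_0+\alpha_1(j-p)+\alpha_2(j-p)^2\}.
$$

At $j=j^*-1,\,j^*,\,j^*+1$, lemma 5.1 shows that the expression in braces is $O(|d_j|)$ and that $1/\pi_j=O(1)$. Interpolation at these three points gives

$$
\alpha_0^2+\alpha_1^2+\alpha_2^2=O\Big(\sum_j\pi_jd_j^2\Big)=O(D^2).\tag{5.8}
$$

Also $N|\alpha_2|=N|d_*|\le D$. Since $v=y_2(\alpha_0-p\alpha_1+p^2\alpha_2,\ \alpha_1-2p\alpha_2,\ \alpha_2)$, we obtain (5.6).

For (5.7), we have

$$
\sum_j\pi_j(j-p)d_j=\frac1{y_2w_0}\sum_{q=0}^2\alpha_q\sum_j\frac{(j-p)^{q+1}}{\{(j-p)^2+\omega\}^2}.
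$$

By (5.8), it suffices to show that the three inner sums are $O(1)$. For $q=0,1$, even the sums of the absolute values are $O(1)$.

For $q=2$, the function $\chi(r)=r^3/(r^2+\omega)^2$ has supremum and total variation $O(1)$. So the sum differs by $O(1)$ from the integral of $\chi$ over $[-N-p,N-p]$. Since $\chi$ is odd and $|\chi(r)|\le1/|r|$, the absolute value of that integral is at most $\log\{(N+|p|)/(N-|p|)\}\le\log5$. □

For each of the eight sign vectors $e=(e_1,e_2,e_3)\in\{-1,1\}^3$, define

$$
c(e)=(-\delta_e,\ e_1,\ Ne_2),\qquad
\delta_e=\begin{cases}\gamma^2/N&\text{if }e_3=1,\\ 1/(100N)&\text{if }e_3=-1,\end{cases}\tag{5.9}
$$

and the strictly convex quadratic function

$$
Q_{e,\beta}(x)=c(e)^{\mathrm T}y+\beta t+\tfrac12\|x\|^2.\tag{5.10}
$$

The next lemma shows that the signs $e_i$ control the quantities $\theta_i$.

**LEMMA 5.3**

Let $(x,\beta)$ be admissible, and let $x^+$ be obtained from $x$ by one iteration for $Q_{e,\beta}$ with step-size $\mu$. There is an absolute constant $\kappa>0$ such that the following hold.

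(i) $t^+/t=1-(1+O(\gamma))\gamma^3/N^2$.

(ii) $0<e_i(\theta_i^+-\theta_i)=O(\gamma/N^2)$ for $i=1,2$.

(iii) $w_0^+/w_0-1=O(\gamma/N^2)$. This number is negative if $e_3=-1$, and is at least $\kappa\gamma^2/N^2$ if $e_3=1$.

(iv) $|c(e')^{\mathrm T}(y^+-y)|=O(\gamma^4)\,\beta(t-t^+)$ for every sign vector $e'$.

(v) Every component of the dual estimate (2.4) is $O(1)$.

*Proof*

Use the notation of lemma 5.2 with $v=y^+-y$, and put $d_t=(t^+-t)/t$. Admissibility gives $w_0\ge1/\eta$. Since $D\le\mu<1$, (5.5) and (5.6) give $\|y^+\|=O(N^2\eta)=O(\gamma^3/N)$. Also $0<t^+\le2\eta\beta$. Hence $g=\nabla Q_{e,\beta}(x^+)$ has the components

$$
g_0=-\delta_e+O(\gamma^3/N),\quad g_1=e_1+O(\gamma),\quad g_2=N(e_2+O(\gamma)),\quad\beta\le g_t=(1+O(\gamma))\beta.\tag{5.11}
$$

As $g\ne0$, we have $D^2+Md_t^2=\mu^2$, and (2.1) holds with some $\lambda>0$. It reads

$$
\sum_j\frac{d_j}{\xi_j}=-\lambda g_0,\quad\sum_j\frac{jd_j}{\xi_j}=-\lambda g_1,\quad\sum_j\frac{j^2d_j}{\xi_j}+\frac{N^2d_*}{y_2}=-\lambda g_2,\quad\frac{Md_t}t=-\lambda g_t.\tag{5.12}
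$$

Put $h=\lambda/w_0$. Multiply the first three equations by $v_0,v_1,v_2$ and add them. By (5.6) and (5.11), we get $D^2=O(hD)$, that is, $D=O(h)$. By (5.4), the last equation is

$$
-\sqrt M\,d_t=h\,\frac{g_t}\beta\,\frac{\mu N}\gamma\exp(\theta_3).\tag{5.13}
$$

The left hand side is at most $\mu$, so $h\le2\gamma/N$. Therefore $D=O(\gamma/N)=O(\gamma^2\mu)$, and $-\sqrt M\,d_t=(1+O(\gamma))\mu$. This proves (i). Returning to (5.13), we obtain

$$
\frac\gamma{2N}\le h\le\frac{2\gamma}N.\tag{5.14}
$$

Next we use $1/(1+r)=1-r+r^2/(1+r)$ in (5.3). Together with (5.12), it gives

$$
\frac{w_0^+}{w_0}=1+hg_0+S,\qquad S=\sum_j\frac{\pi_jd_j^2}{1+d_j}=O(h^2),\tag{5.15}
$$

$$
\frac{w_1^+}{Nw_0}=\theta_1+\frac{hg_1}N+O(h^2),\qquad\frac{w_2^+}{N^2w_0}=\theta_2+4+\frac{hg_2}{N^2}+O(h^2).\tag{5.16}
$$

Divide (5.16) by (5.15), and note that $h^2=O(\gamma h/N)$. This yields

$$
\theta_1^+-\theta_1=\frac hN\{e_1-\theta_1Ng_0+O(\gamma)\},\qquad\theta_2^+-\theta_2=\frac hN\{e_2-(\theta_2+4)Ng_0+O(\gamma)\}.
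$$

Since $|Ng_0|\le1/50$, (ii) follows.

By (5.12),

$$
\Big|\sum_j\pi_j(j-p)d_j\Big|=h\,|g_1-pg_0|\ge\frac h2.
$$

Hence (5.7) gives $S\ge\kappa'h^2$ with an absolute constant $\kappa'>0$. If $e_3=1$, then $hg_0=O(\gamma^2h/N)=O(\gamma h^2)$, and so $hg_0+S\ge\kappa'h^2/2$. If $e_3=-1$, then $hg_0+S=(h/N)\{-1/100+O(\gamma)\}<0$. In both cases $hg_0+S=O(h/N)$. With (5.14), this proves (iii).

By (5.6), $|c(e')^{\mathrm T}v|=O(\gamma/(Nw_0))$. On the other hand,

$$
\beta(t-t^+)=\exp(\theta_3)\,\frac{\mu N}{\gamma w_0}\sqrt M\,|d_t|\ge\frac{\mu^2N}{2\gamma w_0}.
$$

The quotient of the two is $O(\gamma^2/(\mu N)^2)=O(\gamma^4)$, which is (iv).

Finally, the components of the dual estimate for the first two groups of constraints are $O(Dw_0/\lambda)=O(D/h)=O(1)$. Those for the last group equal $g_t/M$. This proves (v). □

*Proof of theorem 1.2*

We first construct the sequence, and then a convex function which generates it.

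**(1)** *The sequence.*

Put $\beta_k=(1-\gamma^3/2)^k$. Take $x^{(0)}$ with $t=\eta$ and $y=y_2(\omega,0,1)$, where $\omega,y_2>0$. By symmetry, $\theta_1=0$. The number $\theta_2+4$ is independent of $y_2$ and continuous in $\omega$. It tends to $0$ as $\omega\to0$ and to $\infty$ as $\omega\to\infty$. Choose $\omega$ so that $\theta_2=0$, and then $y_2$ so that $\theta_3=0$ for $\beta=\beta_0$.

Phase $k=0,1,\dots$ consists of the $N^2$ iterations from $x^{(kN^2)}$ to $x^{((k+1)N^2)}$. At its beginning we evaluate the $\theta_i$ with $\beta=\beta_k$. We set $e_i^k=1$ if $\theta_i\le0$, and $e_i^k=-1$ otherwise. All iterations of the phase are performed for $Q_{e^k,\beta_k}$.

By lemma 5.3, there is an absolute constant $C_1\ge1$ such that an iteration from an admissible pair changes each $\theta_i$ by at most $C_1\gamma/N^2$. Replacing $\beta_k$ by $\beta_{k+1}$ decreases $\theta_3$ by at most $\gamma^3$. We show by induction that, at the beginning of phase $k$,

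$$
t\le\eta\beta_k,\qquad|\theta_i|\le2C_1\gamma\quad(i=1,2,3).\tag{5.17}
$$

This holds for $k=0$. If it holds for $k$, then during the phase $t$ decreases and $|\theta_i|\le3C_1\gamma\le1/2$. So lemma 5.3 applies to each iteration in turn. By (i), the phase multiplies $t$ by

$$
\exp\{-(1+O(\gamma))\gamma^3\}\le1-\gamma^3/2 .
$$

Thus the first condition of (5.17) is preserved.

Consider the total change of $\theta_i$ over the phase, including the replacement of $\beta_k$. Its absolute value is at most $2C_1\gamma$, and we claim that its sign is $e_i^k$. For $i=1,2$ this is (ii). If $e_3^k=-1$, then $\beta$, $t$ and $w_0$ all decrease, and so does $\theta_3$. If $e_3^k=1$, then $\log w_0$ increases by at least $\kappa\gamma^2/2$, while $\log(\beta t)$ decreases by $O(\gamma^3)$, so $\theta_3$ increases. By the choice of $e^k$, the second condition of (5.17) is preserved.

Hence all iterates are admissible with the current $\beta_k$. Since $t\to0$ and $\theta_3$ is bounded, $w_0\to\infty$. By (5.5), $x^{(\nu)}\to0$.

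**(2)** *The objective function.*

Define affine functions

$$
\ell_k(x)=c(e^k)^{\mathrm T}y+\beta_kt+\sigma_k,
$$

where $\sigma_0=0$ and $\sigma_{k+1}$ is chosen so that $\ell_{k+1}$ and $\ell_k$ agree at $x^{((k+1)N^2)}$. We may then put $L^{(\nu)}=\ell_k(x^{(\nu)})$ for $kN^2\le\nu\le(k+1)N^2$ without ambiguity.

Fix $i\ge0$. An iteration in a phase $k\ne i$ changes $\ell_i(x^{(\nu)})-L^{(\nu)}$ by

$$
(c(e^i)-c(e^k))^{\mathrm T}(y^+-y)+(\beta_k-\beta_i)(t-t^+).
$$

Since $|\beta_k-\beta_i|\ge\gamma^3\beta_k/2$, lemma 5.3(iv) shows that the second term determines the sign. Thus $\ell_i(x^{(\nu)})-L^{(\nu)}$ increases before phase $i$, is zero during phase $i$, and decreases afterwards. It is therefore never positive, and

$$
\sup_i\ell_i(x^{(\nu)})=L^{(\nu)}\qquad\text{for all }\nu.\tag{5.18}
$$

Now let

$$
F(x)=\tfrac12\|x\|^2+\sup_i\ell_i(x).\tag{5.19}
$$

The supremum is finite at $x^{(0)}$, and the gradients of the $\ell_i$ are bounded. Hence $F$ is finite everywhere. It is strongly convex, so (A1) holds.

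We have $F\ge Q_{e^k,\beta_k}+\sigma_k$, with equality at all iterates of phase $k$ by (5.18). Each new iterate of that phase minimizes $Q_{e^k,\beta_k}$ over the current ellipsoid. It is therefore also the unique minimizer of $F$ there. The values of $F$ decrease strictly, so the algorithm does not stop. Thus $\{x^{(\nu)}\}$ is the sequence which the algorithm generates for $F$.

**(3)** *The limit is not optimal.*

Put $\zeta=\gamma^2/N$. The point $z=(\zeta,0,0,0)$ is feasible. Since $\delta_e\ge\zeta$ for every $e$,

$$
F(z)\le F(0)-\zeta^2+\tfrac12\zeta^2<F(0).
$$

As $\gamma$ is an absolute constant, $m=O(\mu^{-2})$. This proves the first part of the theorem.

**(4)** *The orthant.*

Let $A$ be the matrix of (5.2). Decompose $\xi\in\mathbb R^m$ uniquely as $\xi=A^{\mathrm T}X(\xi)+\xi^\perp$ with $A\xi^\perp=0$. By lemma 5.3(v), $R=\sup_\nu\|s^{(\nu)}\|$ is finite. The function

$$
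\tilde F(\xi)=F(X(\xi))+R\|\xi^\perp\|+\tfrac12\|\xi^\perp\|^2
$$

is finite and strongly convex on $\mathbb R^m$. Put $\xi^{(\nu)}=A^{\mathrm T}x^{(\nu)}$. Since $As^{(\nu)}=g^{(\nu)}\in\partial F(x^{(\nu+1)})$, we have, for all $\xi$,

$$
\tilde F(\xi)\ge F(x^{(\nu+1)})+g^{(\nu)\mathrm T}(X(\xi)-x^{(\nu+1)})+s^{(\nu)\mathrm T}\xi^\perp=\tilde F(\xi^{(\nu+1)})+s^{(\nu)\mathrm T}(\xi-\xi^{(\nu+1)}).
$$

By (2.4) and $\|d^{(\nu)}\|=\mu$, the point $\xi^{(\nu+1)}$ minimizes $s^{(\nu)\mathrm T}\xi$ over

$$
\{\xi\in\mathbb R^m\mid\|[\xi^{(\nu)}]^{-1}(\xi-\xi^{(\nu)})\|\le\mu\}.
$$

Hence it is the unique minimizer of $\tilde F$ over this ellipsoid. The algorithm for $\tilde F$ on the nonnegative orthant thus generates $\xi^{(\nu)}\to0$, although $A^{\mathrm T}z\ge0$ and $\tilde F(A^{\mathrm T}z)<\tilde F(0)$. □

## 6. Concluding remark

For exact minimization over the ellipsoids and bounded level sets, we have determined up to an absolute factor the step-sizes for which the affine scaling algorithm is globally convergent for all convex functions. The infinitely many pieces in (5.19) are essential: with finitely many of them the function would satisfy (A2), and theorem 1.3 would apply.

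The constant $C$ produced by our construction is large, and we do not know whether $\sqrt m\,\mu^*(m)$ has a limit. The rate (1.3) is asymptotic and gives no bound on the total number of iterations. We have not treated the convergence of the dual estimates, or that of the iterates themselves when the optimal solution is not unique.
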